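# SMOOTHNESS AND CONDITIONING OF GENERALISED SMOOTHING SPLINES BY REGRESSION OF THE NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Osborne and Prvan's criterion for the smoothness of a generalised smoothing spline, for a linear Gaussian model with smooth coefficients. Regressing the two noise processes on the data gives a differential equation that displays the derivative jumps, without filtering or smoothing recursions. The criterion is always sufficient, and is necessary at each interior data point with nonzero residual. We also prove their condition-number estimate when the process-noise scale is at least the mesh width, the initial covariance is at most of the order of that scale, and the fitted signal does not tend to zero.

## 1. Introduction

Consider observations

$$y_i=\mathbf h^T\mathbf x(t_i)+\varepsilon_i,\qquad t_i=(i-1)\delta,\quad \delta=1/(n-1),\quad i=1,\dots,n, \tag{1.1}$$

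of a process in $R^p$ satisfying

$$\mathbf x(t)=\mathbf x(0)+\int_0^tM(s)\mathbf x(s)\,ds+\sigma\sqrt\lambda\,\mathbf w(t),\qquad 0\le t\le 1. \tag{1.2}$$

Here $M$ is smooth, $\sigma,\lambda>0$, and $\mathbf w$ is a Wiener process with $\operatorname{var}\mathbf w(t)=tV$. The errors $\varepsilon_i\sim N(0,\sigma^2)$, the initial state $\mathbf x(0)\sim N(\mathbf m,S_0)$ and $\mathbf w$ are mutually independent. Both $V$ and $S_0$ may be singular. The *generalised smoothing spline* is $\mathbf x(t\,|\,n)=E\{\mathbf x(t)\,|\,\mathbf y\}$.

Let $T(t,s)$ solve $\partial_tT=M(t)T$, $T(s,s)=I$. Variation of constants gives

$$\mathbf x(t)=T(t,0)\mathbf x(0)+\sigma\sqrt\lambda\int_0^tT(t,s)\,d\mathbf w(s). \tag{1.3}$$

Since $\partial_sT(t,s)=-T(t,s)M(s)$, we also have

$$\partial_s^jT(t,s)=T(t,s)P_j(s),\qquad\text{where } P_0=I,\quad P_{j+1}=P_j'-MP_j. \tag{1.4}$$

Osborne and Prvan [5] state no numbered theorem. Their main structural result, (2.5)–(2.7) of [5], is that the vectors $VP_j^T\mathbf h$ determine the smoothness of $\mathbf x(t\,|\,n)$. They obtain it by running the Kalman filter, extending the backward smoother to times between the data points, and differentiating. The jump in the first derivative then involves the inverses of two prediction covariances, which are eliminated by using both recursions again. A parallel argument is indicated for higher derivatives.

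Our proof computes two covariances, those of $\varepsilon_i$ and $\mathbf w(t)$ with the data. The forcing term in the equation for $\mathbf x(t\,|\,n)$ is then seen to be a sum over the observations to the right of $t$. Crossing a data point deletes one term, and this accounts for the jumps of every order.

The ingredients have a long history.

(i) Regression of the signal on the data underlies the kernel representation of splines of Kimeldorf and Wahba [2]; see Unser [7] for a recent account. Kohn and Ansley [3] obtained smoothness properties of the estimate of a linear combination of the state components.

(ii) Equation (2.1) below is a form, for discrete observations, of the adjoint smoothing equations of Bryson and Frazier [1]. Weinert and Desai [8] derived such equations from a complementary model.

(iii) Estimating the disturbances first and then recovering the state is the idea of Koopman's discrete-time smoother [4], which is the closest in spirit to our argument.

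We claim neither that idea nor (2.1) as new. The contribution is the short route to the full criterion. It needs no recursion, no differentiation of the state covariance kernel, no complementary model, and no identification of the conditional mean with a minimiser.

Section 2 contains this proof. Section 3 treats the other principal conclusion of [5], the condition-number estimate (4.14), which is supported there by test vectors giving only lower bounds. We prove bounds in both directions under explicit hypotheses. We do not treat the numerical experiments of [5], or the estimate for the Paige–Saunders algorithm that it adapts from earlier work.

## 2. Smoothness properties

Write $r_i=y_i-\mathbf h^T\mathbf x(t_i\,|\,n)$ for the residuals, and $[F]_i=F(t_i+)-F(t_i-)$ for the jump of $F$ at $t_i$.

**THEOREM 2.1.** (i) *The function $\hat{\mathbf x}(t)=\mathbf x(t\,|\,n)$ is continuous, and is smooth on each $[t_i,t_{i+1}]$. Between the data points,*

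$$\hat{\mathbf x}'=M\hat{\mathbf x}+\mathbf u,\qquad \mathbf u(t)=\lambda\sum_{j:\,t_j>t}r_j\,VT(t_j,t)^T\mathbf h. \tag{2.1}$$

(ii) *Let $1<i<n$ and $k\ge0$. If*

$$VP_j(t_i)^T\mathbf h=0,\qquad 0\le j<k, \tag{2.2}$$

*then $\hat{\mathbf x}$ has $k$ continuous derivatives near $t_i$, and*

$$[\hat{\mathbf x}^{(k+1)}]_i=-\lambda r_i\,VP_k(t_i)^T\mathbf h. \tag{2.3}$$

(iii) *Conversely, if $r_i\ne0$ and $\hat{\mathbf x}$ has $k$ continuous derivatives near this $t_i$, then (2.2) holds. Almost surely, all the residuals are nonzero.*

PROOF. The matrix $\Sigma=\operatorname{var}\mathbf y$ satisfies $\Sigma\ge\sigma^2I$, so we may put $\mathbf c=\Sigma^{-1}(\mathbf y-E\mathbf y)$. If $U$ is jointly Gaussian with $\mathbf y$, then $U-\operatorname{cov}(U,\mathbf y)\mathbf c$ is uncorrelated with $\mathbf y$, and so independent of it. Hence

$$E\{U\,|\,\mathbf y\}=EU+\operatorname{cov}(U,\mathbf y)\,\mathbf c. \tag{2.4}$$

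By (1.1) and (1.3), with $\mathbf e_i$ the $i$th coordinate vector,

$$\operatorname{cov}(\varepsilon_i,\mathbf y)=\sigma^2\mathbf e_i^T,\qquad \operatorname{cov}(\mathbf w(t),y_j)=\sigma\sqrt\lambda\int_0^{\min(t,t_j)}VT(t_j,s)^T\mathbf h\,ds.$$

Therefore

$$r_i=E\{\varepsilon_i\,|\,\mathbf y\}=\sigma^2c_i,\qquad \sigma\sqrt\lambda\,E\{\mathbf w(t)\,|\,\mathbf y\}=\int_0^t\mathbf u(s)\,ds.$$

The operation (2.4) commutes with integration in time, by Fubini's theorem. Applied to (1.2), it gives $\hat{\mathbf x}(t)=\hat{\mathbf x}(0)+\int_0^t(M\hat{\mathbf x}+\mathbf u)\,ds$. This proves (i).

As $t$ crosses $t_i$, the sum $\mathbf u$ loses its $i$th term. So (1.4) gives $[\mathbf u^{(k)}]_i=-\lambda r_iVP_k(t_i)^T\mathbf h$ for every $k$. If $\hat{\mathbf x}$ is $C^k$ near $t_i$, then so is $M\hat{\mathbf x}$, and differentiating (2.1) $k$ times gives (2.3). Starting from the continuity of $\hat{\mathbf x}$, induction on $k$ now proves both (ii) and the converse in (iii).

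Finally, $\mathbf r=\sigma^2\mathbf c$ is Gaussian with nonsingular covariance $\sigma^4\Sigma^{-1}$, so almost surely none of its components vanishes. ∎

The case $k=0$ of (2.3) is the jump formula (2.5) of [5], and (2.2) is the criterion (2.6) there. The bound (2.7) of [5] on the attainable smoothness takes the following form.

**PROPOSITION 2.2.** *If $VP_j^T\mathbf h$ vanishes identically for $j<k$ but not for $j=k$, then $k\le\dim\ker V$.*

PROOF. Choose $\tau$ with $VP_k(\tau)^T\mathbf h\neq0$. By (1.4) and Taylor's theorem,

$$VT(t,s)^T\mathbf h=(s-t)^k\mathbf R(t,s),$$

where $\mathbf R$ is smooth and $\mathbf R(\tau,\tau)\ne0$. Write $T(t,s)=T(t,\tau)T(\tau,s)$ and differentiate $a$ times in $t$ at $t=\tau$, for $0\le a<k$. The left side becomes

$$VT(\tau,s)^T\mathbf v_a,\qquad \mathbf v_a=\partial_t^aT(t,\tau)^T\mathbf h\big|_{t=\tau}.$$

The right side has a zero of exact order $k-a$ at $s=\tau$. These orders are distinct, so $\mathbf v_0,\dots,\mathbf v_{k-1}$ are linearly independent. They are positive, so setting $s=\tau$ gives $V\mathbf v_a=0$. ∎

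REMARK 2.1. The nonvanishing assumption is tacit in [5], and it is needed. If $M=0$ and $V\mathbf h=0$, then (2.2) holds for every $k$.

REMARK 2.2. The proof of Theorem 2.1 does not use equal spacing. Also, $\mathbf m$ and $S_0$ do not appear explicitly in (2.1). That equation therefore persists in any limit of initial distributions in which $\hat{\mathbf x}(0)$ and $\mathbf r$ converge, including a diffuse limit of this kind. So do (ii) and the converse implication in (iii), which were deduced from (2.1) alone.

REMARK 2.3. Let $M$ have ones on its superdiagonal and zeros elsewhere, and let $\mathbf h=\mathbf e_1$. Then $P_j^T\mathbf h=(-1)^j\mathbf e_{j+1}$ for $j<p$. For $V=\mathbf e_p\mathbf e_p^T$ we find that $\hat x_p=\hat x_1^{(p-1)}$ is $C^{p-1}$, which gives the usual $2p-2$ continuous derivatives of the polynomial smoothing spline.

For $p=3$ and $V=\operatorname{diag}(0,1,1)$, equation (2.1) gives

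$$\hat x_1''=\hat x_3+\lambda\sum_jr_j(t_j-t)_+,\qquad \hat x_3'=\tfrac12\lambda\sum_jr_j(t_j-t)_+^2 .$$

Thus $\hat x_1$ is a $C^2$ piecewise quintic with $[\hat x_1''']_i=\lambda r_i$. Remark 2.3 of [5] counts one continuous derivative too many in this example.

For completeness we prove the eigenvalue estimates that accompany the criterion in [5, Lemma 2.1], restoring a transpose missing from the hypothesis there. They concern

$$\Omega(t+\delta,t)=\sigma^2\lambda\int_t^{t+\delta}T(t+\delta,s)VT(t+\delta,s)^Tds. \tag{2.5}$$

**LEMMA 2.3.** *Let $V\ne0$ and $\delta\to0$. The largest eigenvalue of (2.5) is $\sigma^2\lambda\delta(\|V\|+O(\delta))$, and any corresponding unit eigenvector has a component $O(\delta)$ in $\ker V$. If a unit vector $\mathbf v$ satisfies $VP_j(t+\delta)^T\mathbf v=0$ for $j<k$, then the smallest eigenvalue is $O(\sigma^2\lambda\delta^{2k+1})$.*

PROOF. We have $\Omega/(\sigma^2\lambda\delta)=V+O(\delta)$, which gives the largest eigenvalue. Projecting the eigenvector equation orthogonally onto $\ker V$ gives the second assertion. For the last, $V$ and $V^{1/2}$ have the same kernel. So (1.4) and Taylor's theorem give $V^{1/2}T(t+\delta,s)^T\mathbf v=O(\delta^k)$ on the range of integration, and $\mathbf v^T\Omega\mathbf v=O(\sigma^2\lambda\delta^{2k+1})$. ∎

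## 3. Sensitivity analysis

We first recall the computation analysed in [5]. For $\boldsymbol\xi=(\boldsymbol\xi_1,\dots,\boldsymbol\xi_n)\in R^{np}$, let $C\boldsymbol\xi$ have blocks $(\mathbf d_i,\mathbf h^T\boldsymbol\xi_i)$, where $\mathbf d_1=\boldsymbol\xi_1$ and $\mathbf d_i=\boldsymbol\xi_i-T(t_i,t_{i-1})\boldsymbol\xi_{i-1}$ for $i>1$. Telescoping gives

$$\boldsymbol\xi_i=\sum_{j\le i}T(t_i,t_j)\mathbf d_j. \tag{3.1}$$

Let $\mathbf f$ have blocks $(\mathbf m,y_1),(\mathbf 0,y_2),\dots,(\mathbf 0,y_n)$. If $\mathbf X$ lists the true states $\mathbf x(t_i)$, then $\mathbf f-C\mathbf X$ has covariance

$$J=\operatorname{diag}\{S_0,\sigma^2,\Omega(t_2,t_1),\sigma^2,\dots,\Omega(t_n,t_{n-1}),\sigma^2\}.$$

Factor $J=SS^T$. Paige's method [6] minimises $\|\mathbf s\|$ subject to $S\mathbf s=C\boldsymbol\xi-\mathbf f$.

To eliminate $\boldsymbol\xi$, let $Z^T$ send a vector with blocks $(\mathbf d_j,\eta_j)$ to the vector with components

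$$\sum_{j\le i}\mathbf h^TT(t_i,t_j)\mathbf d_j-\eta_i,\qquad i=1,\dots,n.$$

This is (3.6a) of [5], with $T(t_{j+1},t_j)$ corrected to $T(t_i,t_j)$. By (3.1), the kernel of $Z^T$ is the range of $C$, so the constraint becomes $Z^TS\mathbf s=-Z^T\mathbf f$.

Let $\mathbf s$ be the minimiser, and let $\mathbf q=\mathbf f+S\mathbf s$ be the fitted signal, assumed nonzero. The measure of sensitivity adopted in [5] is

$$\kappa=\operatorname{cond}\{Z^TS\}\operatorname{cond}\{C\}^2\,\|\mathbf s\|/\|\mathbf q\|, \tag{3.2}$$

where cond is the ratio of the extreme singular values. Put

$$\rho=\|\mathbf q\|/\sqrt n,\qquad \gamma=\max_{0\le s\le t\le1}\|T(t,s)\|.$$

**THEOREM 3.1.** (i) *Under the model (1.1), (1.2), $\|\mathbf s\|^2$ has the $\chi_n^2$ distribution, and*

$$\operatorname{cond}\{Z^TS\}^2\le1+n\gamma^2\|\mathbf h\|^2\left(\lambda\|V\|+\|S_0\|/\sigma^2\right),\qquad \operatorname{cond}\{C\}\le n\gamma(1+\gamma+\|\mathbf h\|).$$

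(ii) *Fix $M,V,\mathbf h,\sigma$. Let $\delta\to0$, with nonrandom $\lambda\ge\delta$ and $\|S_0\|=O(\lambda)$. Then, almost surely,*

$$\rho\kappa=O(\lambda^{1/2}\delta^{-5/2}). \tag{3.3}$$

*In particular, $\kappa=O(\lambda^{1/2}\delta^{-5/2})$ if $\rho$ is bounded away from zero.*

(iii) *Suppose in addition that $\lambda\le1$, that $p\ge2$, and that $VT(t,s)^T\mathbf h\ne0$ for some $s\le t$. Then the order in (3.3) is exact.*

PROOF. (i) We have $E\mathbf y-\mathbf y=Z^T\mathbf f=Z^T(\mathbf f-C\mathbf X)$. Taking covariances,

$$(Z^TS)(Z^TS)^T=\Sigma,$$

the matrix used in Theorem 2.1. The least-norm solution is therefore $\mathbf s=S^TZ\mathbf c$, and

$$\|\mathbf s\|^2=(\mathbf y-E\mathbf y)^T\Sigma^{-1}(\mathbf y-E\mathbf y)\sim\chi^2_n.$$

The matrix $\Sigma-\sigma^2I$ is the covariance of the values $\mathbf h^T\mathbf x(t_i)$. It is positive semi-definite, and by (1.3) its trace is at most $n\gamma^2\|\mathbf h\|^2(\|S_0\|+\sigma^2\lambda\|V\|)$. This gives the first inequality. The second follows from $\|C\|\le1+\gamma+\|\mathbf h\|$ together with $\|\boldsymbol\xi\|\le n\gamma\|C\boldsymbol\xi\|$, which is the Cauchy–Schwarz inequality applied to (3.1).

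(ii) The fourth moments $E(\|\mathbf s\|^2/n-1)^4=12(n+4)/n^3$ are summable, so $\|\mathbf s\|/\sqrt n\to1$ almost surely. Substitute this and the bounds in (i) into (3.2).

(iii) It remains to bound the two condition numbers below. Take a unit vector $\mathbf v\perp\mathbf h$ and put $\boldsymbol\xi_i=t_i\mathbf v$. Then $\mathbf h^T\boldsymbol\xi_i=0$ and $\mathbf d_i=O(\delta)$ uniformly, so $\|C\boldsymbol\xi\|/\|\boldsymbol\xi\|=O(\delta)$. Since $\|C\|\ge1$, $\operatorname{cond}\{C\}$ is at least a positive multiple of $\delta^{-1}$.

Next choose $b\in(0,1]$ so that

$$\mathbf F(s)=\int_s^bV^{1/2}T(t,s)^T\mathbf h\,dt$$

does not vanish identically on $[0,b]$. If there were no such $b$, differentiation in $b$ would contradict the hypothesis. By (1.3) and uniform convergence of Riemann sums,

$$\operatorname{var}\sum_{t_i\le b}y_i\ \ge\ \sigma^2\lambda\int_0^b\Big\|\sum_{s<t_i\le b}V^{1/2}T(t_i,s)^T\mathbf h\Big\|^2ds=\frac{\sigma^2\lambda}{\delta^2}\left(\int_0^b\|\mathbf F\|^2ds+o(1)\right).$$

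The sum on the left has at most $n$ terms, so the largest eigenvalue of $\Sigma$ is at least a positive multiple of $\lambda/\delta$. The smallest is at most $\operatorname{var}y_1=O(1)$. Hence $\operatorname{cond}\{Z^TS\}$ is at least a positive multiple of $(\lambda/\delta)^{1/2}$. ∎

REMARK 3.1. Part (ii) gives the estimate (4.14) of [5], with exponents independent of $p$. It covers the regime considered there, in which $\lambda$ is of order $\delta^\phi$ with $0<\phi<1$. Our other two hypotheses are not stated in [5], but they are implicit in its calculation: (4.2) there treats $\rho$ as bounded away from zero, and (4.3) omits the initial covariance.

The restriction on $S_0$ cannot be dropped. For the polynomial splines of Remark 2.3 with $S_0=I$, every $y_i$ contains the same independent summand $x_1(0)$. The largest eigenvalue of $\Sigma$ is then at least $n$, and the smallest is at most $1+\sigma^2$, so the factor $\lambda^{1/2}$ is lost. For fixed $S_0$ and bounded $\lambda$, part (i) still gives $\rho\kappa=O(\delta^{-5/2})$ almost surely, for every $p$.
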